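# Attention Sinks Are Provably Conserved in Deep Transformers: A Sharp Trade-off Between Sinks and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention sinks are known to be necessary for certain single-head computations. Are they necessary in a complete Transformer, and if so, in which layers and at what strength? We answer these questions for Transformers of any fixed depth, with multiple heads, MLPs, residual connections, gating and arbitrary positional encodings, whose sizes and Lipschitz constants are subpolynomial in the sequence length $L$. We give a trigger-conditional task with $T$ rounds and a one-bit answer, and determine, up to subpolynomial factors, which profiles of sink strengths across layers allow it to be solved. At the minimum depth $2T+1$, each of the layers $1,3,\dots,2T-1$ must contain a token that receives total attention $L^{1-o(1)}$. At every larger depth, the least possible product of the layers' sink strengths is still $L^{T+o(1)}$. Two general constructions complete the picture. Multiplying the depth of any standard Transformer by $r$ suffices to reduce all its sinks to strength $L^{1/r+o(1)}$, and a sink on the BOS token can always be removed with no extra layer or head.

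## 1 Introduction

Trained Transformers often direct the attention of many positions to one token, an *attention sink* (Xiao et al., 2024; Gu et al., 2025). Sinks affect streaming inference, quantization and interpretability, and several architectures have been designed to remove them (e.g., Qiu et al., 2025).

Can they be removed without changing what the model computes? Ran-Milo (2026) showed that sometimes they cannot. A single-head softmax attention network that averages its context at a trigger, and outputs zero elsewhere, must attend to the BOS token. Súkeník et al. (2026) generalized the single-layer result to a broad class of on/off heads. These theorems constrain a head, or a stack of single heads, whose output is prescribed. A complete Transformer is free to choose what each head computes. Even for the stack, the known result gives a sink at some position of some layer, and Ran-Milo leaves open which layers need sinks and which tasks force them.

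We prove necessity for complete Transformers, layer by layer. Our task is a chain of $T$ searches, each of which starts from the answer to the previous one. It can be solved by announcing each intermediate answer to many positions, which then search in parallel. We show that every solution makes all $T$ announcements, one after another. An announcement can be made by one strong sink or relayed through several weaker ones, but their strengths must multiply to about $L$.

This conclusion is out of reach of sensitivity arguments. A changed token affects at most $L$ positions, so tracking its influence can force at most one factor of $L$ in the whole network. In our task only one output position depends on the input, and yet $T$ factors of $L$ are forced.

Our contributions are the following.

1. We prove that the task forces a sink budget of $L^{1-o(1)}$ in each of $T$ separate groups of layers. At minimum depth this identifies the layers that contain sinks (Theorem 1).
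2. We show that every profile of strengths meeting this budget is attained (Theorem 2).
3. We show that any standard Transformer, on any data distribution, can trade its sinks for depth (Theorem 3). The exponent is optimal within a factor of two, for arbitrarily deep models.
4. We show that MLPs, positional embeddings and extra width make BOS sinks unnecessary (Theorem 4).

## 2 Sinks Empirically Survive Their Remedies

Fesser et al. (2026) distinguish *no-op* sinks, which switch a head off, from *broadcast* sinks, which deliver a common vector to many positions. In their ViT-L experiments, gating reduces detected no-op sinks from $0.25$ to $0.00$ per image, while broadcast sinks rise from $0.09$ to $3.80$. They also find that register tokens relocate sinks without removing them. In language models, Wong et al. (2026) report secondary sinks away from BOS that live in particular ranges of middle layers.

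These observations suggest that a necessity theorem should allow gating, let the sink sit on any token, and account for each layer separately. Our results do so. Appendix F discusses further related work.

## 3 Theory and Results

We define the task in Section 3.2 and motivate it in Section 3.3. Section 3.4 describes the models, and Section 3.5 states the theorems.

### 3.1 Notation and Setup

We write $[k]=\{1,\dots,k\}$. Norms are sup norms and logarithms are natural. Asymptotic statements concern families of models as $L\to\infty$, with the depth $D$ and the number of rounds $T$ fixed. A quantity is *subpolynomial* if it is at most $L^{o(1)}$.

### 3.2 Task Definition

Let $G=\mathbb F_2^{\,b}$ with $b=\lceil 4\log_2L\rceil$, and let $L=2Tm+3$. An input has the layout
$$\texttt{BOS},\quad x_0,\quad Y_1,\ X_1,\ \dots,\ Y_T,\ X_T,\quad\texttt{trigger},$$
where $x_0=2$ is a single position and each $X_t$ and $Y_t$ is a *block* of $m$ positions. Each position $2\le j\le L-1$ carries a label $u_j\in G$. A *chain* is a choice of $x_t\in X_t$ and $y_t\in Y_t$ such that
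$$u_{x_t}=u_{x_{t-1}}+u_{y_t}\qquad\text{for all }t\in[T].$$

#### 3.2.1 Input Distribution

Let $u^0$ have independent uniform labels, and let $a_0$ be its label at $x_0$. For $t=1,\dots,T$, draw $x_t\in X_t$, $y_t\in Y_t$ and $a_t\in G$ independently and uniformly. Obtain $u^t$ from $u^{t-1}$ by writing $a_t$ at $x_t$ and $a_{t-1}+a_t$ at $y_t$. Let $\mathcal D_t$ be the law of $u^t$.

Given the chosen positions, $u^t$ is uniform subject to $t$ planted equations. Hence $\mathcal D_t$ has density at most $|G|^T$ relative to the uniform law. Any other equation of the kind appearing in a chain holds with probability $1/|G|$, so with probability at least $1-1/L$ none holds.

#### 3.2.2 Target Output

The target at the trigger is $1$ if a chain exists and $0$ otherwise. At all other positions it is $0$. The trigger's target is thus $1$ under $\mathcal D_T$, and is $0$ with probability $1-o(1)$ under $\mathcal D_{T-1}$.

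#### 3.2.3 Loss Function

A model has *error at most $\delta$* if, under each of $\mathcal D_T$ and $\mathcal D_{T-1}$, all its outputs are within $1/3$ of the target with probability at least $1-\delta$.

### 3.3 Task Motivation and Justification

The task models multi-step reasoning in which each step combines the current conclusion with two facts from the context. Attention compares two positions at a time. The natural solution therefore gives the current conclusion to every candidate for one fact, and lets each candidate look up the other. A single round is a version of the Match3 task of Sanford et al. (2023) in which one member of the triple is given.

The target prescribes no intermediate quantity. Any sink that we find is forced by the computation itself.

### 3.4 Model Architecture

**Tame Transformers.** The initial state $z_i$ is any function of position $i$ and its token. In each layer, each of $H$ heads computes
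$$\alpha_{i,j}=\frac{\exp\phi_{ij}(z_i,z_j)}{\sum_{k\le i}\exp\phi_{ik}(z_i,z_k)},\qquad o_i=\sum_{j\le i}\alpha_{i,j}\,\nu_{ij}(z_i,z_j).$$
The state then becomes $U_i(z_i,o_i^{(1)},\dots,o_i^{(H)})$. The output is the first coordinate of the final state. The maps $\phi,\nu,U$ may depend arbitrarily on the layer, the head and the positions.

The model is *tame* if some subpolynomial $\Lambda\ge1$ bounds $H$, all dimensions, the norm of $\nu$, and the Lipschitz constants of $\phi,\nu,U$. The bounds on the maps are required only on balls of radius $1$ around arguments that occur on some input. This class allows MLPs, residual connections, regularized normalization layers, gates, differences of heads, RoPE, and additive positional biases of any size.

**Standard Transformers.** Our constructions use a narrower class. Tokens lie in $[-1,1]^n$, and the first is a fixed BOS token. The initial state is an MLP applied to the token and a positional vector. Each layer consists of causal dot-product softmax attention with affine projections, followed by an MLP, both with residual connections. MLPs are ReLU networks of constant depth, and all sizes and parameters are subpolynomial. Standard Transformers are tame.

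**Sink strength.** The *load* of token $j$ in layer $s$ is the total attention it receives, $\sum_h\sum_{i\ge j}\alpha^{(s,h)}_{i,j}$. This is an unnormalized form of the sink score of Gu et al. (2025). Let $K_s^+$ be the largest load in layer $s$. Let $K_s$ be the largest load of a token other than BOS, or $1$ if that is larger. A head that attends uniformly produces loads of at most $1+\log L$, whereas a full sink has load of order $L$.

### 3.5 Main Result

A *schedule* is a sequence of nonempty intervals $I_1<\dots<I_T$ in $[D-2]$, with at least one layer between consecutive intervals.

**Theorem 1 (Sink Necessity and Conservation).** *Fix $T,D\ge1$ and $\varepsilon>0$. Consider a tame Transformer of depth $D$ with error at most $\delta$. With probability at least $1-2\delta-o(1)$ over $\mathcal D_T$, there is a schedule such that*
$$\prod_{s\in I_t}K_s\ \ge\ L^{1-\varepsilon}\qquad\text{for every }t\in[T].$$
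*On this event:*

1. $\prod_{s=1}^DK_s\ge L^{(1-\varepsilon)T}$;
2. *$D\ge2T+1$, and if equality holds, then each of $K_1,K_3,\dots,K_{2T-1}$ is at least $L^{1-\varepsilon}$;*
3. *if $D\le(r+2)T$ for an integer $r\ge1$, then $\max_sK_s\ge L^{(1-\varepsilon)/r}$.*

*Proof sketch (full proof in Appendix A).* We replace each head by a few samples from its attention distribution. Resampling a random token then changes few states. Any two of the three labels in a planted equation are independent, so the model cannot notice the equation until some position combines two of them. We show that this does not happen before the previous answer has reached about $L^{1-\varepsilon}$ positions. Until then, and for one further layer, the next answer affects as few positions as a random token does. Its announcement must therefore start from scratch. ∎

**Theorem 2 (Every Admissible Profile Is Attained).** *Let $\kappa_1,\dots,\kappa_D\in[0,1]$ satisfy $\sum_{s\in I_t}\kappa_s\ge1$ for every interval of some schedule. There is a single-head standard Transformer of depth $D$, with polylogarithmic sizes and parameters, that has error $O(1/L)$. With probability $1-O(1/L)$ under both distributions, it satisfies $K_s^+=O(L^{\kappa_s}+\log L)$ for all $s$.*

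*Proof sketch (full proof in Appendix B).* The layers of $I_t$ copy $a_{t-1}$ to growing prefixes of $X_t$. The next layer performs the lookup. ∎

The least achievable value of $\sum_s\log_LK_s$ is therefore $T+o(1)$ at every depth $D\ge2T+1$. This is the sense in which sinks are conserved.

In Theorem 2 the designer knows which token to copy. In a general model the heavily attended tokens depend on the input, and a causal mask prevents a token from learning that it is one of them. The same trade is nevertheless available.

**Theorem 3 (Every Sink Can Be Divided).** *Fix an integer $r\ge2$. Let $f$ be a standard Transformer of depth $D$, let $1/\eta$ be subpolynomial, and fix any input distribution. For large $L$ there is a standard Transformer of depth $rD$ that, with probability at least $1-1/L$, agrees with $f$ within $\eta$ at all positions and has $K_s^+\le L^{1/r+o(1)}$ in every layer.*

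*Proof sketch (full proof in Appendix C).* Queries act in $r$ random waves of increasing size. Each early query stores the key and value it found. A popular key thus acquires copies in proportion to its popularity, and these share the attention of the next wave. ∎

For $T\ge r$ and $D=2T+1$, part 3 of Theorem 1 shows that the exponent $1/r$ cannot be replaced by anything below $1/(2r-1)$.

**Theorem 4 (Softmax Attention Without BOS Sinks).** *Let $f$ be a standard Transformer and let $1/\eta$ be subpolynomial. For large $L$ there is a standard Transformer with the same depth and number of heads that agrees with $f$ within $\eta$ on every input. Its attention weights satisfy $\alpha'_{i,1}\le L^{-2}$ for $i\ge2$, and $\alpha'_{i,j}\le2\alpha_{i,j}$ for $1<j<i$.*

*Proof sketch (full proof in Appendix D).* Each position moves its BOS weight to itself. It measures that weight with a positional code, and the MLP corrects the output. ∎

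## 4 Conclusions and Practical Implications

Sinks can be functionally necessary in complete Transformers, in nearly half of their layers. The sinks that we prove necessary carry intermediate results. The BOS sink carries nothing that depends on the input, and it can always be replaced.

This distinction matters for mitigation. Gating supplies an off state, but gated models remain subject to Theorem 1. So does sigmoid attention with subpolynomial row sums. To see this, give the non-BOS tokens log-sigmoid logits, give BOS the logit $0$, and let $U$ divide by the resulting BOS weight. The simulating model is tame, and its non-BOS weights are no larger than the original ones.

A cap on the attention that a token may receive has a definite price in depth. On our task, a cap of $L^{1/r+o(1)}$ requires exactly $(r+1)T+1$ layers. For general standard models, multiplying the depth by $r$ is always enough.

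## 5 Limitations

The results are asymptotic, and the $o(1)$ terms deteriorate with depth. The lower bound does not cover Lipschitz constants that are polynomial in $L$. It concerns total attention received, and does not assert that any single weight is close to $1$. Theorems 3 and 4 increase the width and the parameters by subpolynomial factors, and Theorem 3 also increases the number of heads.

The task is synthetic and we report no experiments. In particular, we do not claim that the sinks described in Section 2 implement this computation.

## A Proof of Theorem 1

We first introduce a sampled version of the model. We then prove a delay theorem for one round and apply it to all rounds. The supporting lemmas are in Appendix E. We may assume $\varepsilon<1/2$ and, by appending an idle layer, $D\ge2$.

### A.1 The sampled run

Give each head $R$ *slots* at each position, where $R$ is the subpolynomial number of Lemma 3, and put $W=HR$. Draw an independent standard Gumbel variable $g$ for each layer, slot and pair $j\le i$. A slot of position $i$ gives position $j$ the *score* $\phi_{ij}(z_i,z_j)+g$ and *selects* the position of highest score. In the *sampled run*, each head outputs the average of the $R$ selected values. Let $\hat K_s$ be the largest number of layer-$s$ slots that select one non-BOS position, or $1$ if that is larger.

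The *view* of a position at layer $0$ is its index and token. Its view at layer $s+1$ lists its own layer-$s$ view and the layer-$s$ views of the $W$ positions it selects. The view determines the state. For inputs $w,w'$, let $\Delta_s(w,w')$ be the set of positions whose layer-$s$ views differ.

There are finitely many views, so almost surely no slot gives equal scores to views of two different positions. We fix Gumbel variables with this property until the last step of the proof. All estimates are uniform in this choice.

A *rewrite* $\sigma=(j,a)$ writes label $a$ at position $j$, turning $w$ into $w\sigma$. It is *fresh* for a collection of random objects if it is independent of them and uniform over the pairs with $j$ in a given block. Let $S$ be the subpolynomial number of Lemma 5, and put $\lambda=S\log L$. We say that round $t$ is *hidden at layer $s$* if $\Delta_s(u^t,u^{t-1})$ has at most $\lambda$ elements and does not contain the trigger.

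### A.2 One round

Fix $t\in[T]$ and write $v=u^{t-1}$, $u=u^t$. Let $\mathcal F$ consist of $u^{t-2},x_{t-1},y_{t-1}$. For $t=1$, let it consist of the labels of $u^0$ other than $a_0$. Then $v$ is a function of $\mathcal F$ and of the independent uniform label $a_{t-1}$. A *redraw* of $v$ is the same function of $\mathcal F$ and a new independent uniform label. Let $v'$ be a redraw.

**Theorem 5 (One-Round Delay).** *Fix $\varepsilon'\in(0,1/2)$ and $0\le s\le D-2$, and let $M=\lfloor L^{1-\varepsilon'}\rfloor$. Then*
$$\mathbb P\big(|\Delta_s(v,v')|\le M\text{ and round }t\text{ is not hidden at layer }s+2\big)=o(1).$$

*Proof.* Let $N=\lceil L^{\varepsilon'/2}\rceil$. Put $v^0=v$, and let $v^1,\dots,v^N$ be further independent redraws. Define
$$\sigma=(x_t,a_t),\qquad\rho=(y_t,a_{t-1}+a_t),$$
so that $u=v\sigma\rho$. We use two independence facts, both symmetric in $\sigma$ and $\rho$.

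- Each of $\sigma,\rho$ is fresh for $(v',v^0,\dots,v^N)$, because $a_t$ is uniform.
- Each of $\sigma,\rho$ is fresh for the other together with $(v',v^1,\dots,v^N)$, because $a_{t-1}$ is uniform and is not used in these redraws.

All the redraws agree with $v$ on $X_t\cup Y_t$, where the labels are uniform and independent of their other labels.

Let $A_k=\Delta_s(v',v^k)$, and call $k$ *good* if $|A_k|\le M$. We work on the event that $0$ is good. Below we discard events of total probability
$$O\!\left(\frac{S^2WNM}{L}+\frac{SN}{M}+\frac{SW}{N}+\frac1{\log L}\right)=o(1).$$

**Step 1: Up to layer $s$, the three changes do not interact.** Consider the cube of eight inputs obtained from $v'$ by making any subset of three changes: replacing $v'$ by $v$, applying $\sigma$, and applying $\rho$. The corner opposite $v'$ is $u$. Put
$$\Gamma_\sigma=\Delta_s(v',v'\sigma),\qquad\Gamma_\rho=\Delta_s(v',v'\rho).$$
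By Lemma 5 we may assume $|\Gamma_\sigma|\le M$. By Lemma 6 we may then assume that all three faces through $v'$ are split at layer $s$. It follows that $A_0,\Gamma_\sigma,\Gamma_\rho$ are disjoint. On the seven corners other than $u$, the view of a position in one of these sets depends only on the corresponding change, and all other views are constant. The same holds at earlier layers. Assign to each position $i$ a change $e(i)$ on which alone its view depends.

We extend this description to $u$ by induction over the layers up to $s$. It holds at layer $0$ because the changes affect different tokens. For the inductive step at position $i$, consider the three corners other than $u$ in which change $e(i)$ is made. Position $i$ has the same view in all three. By induction, the previous-layer view of any position $j$ on $u$ occurs in one of them, namely the corner with exactly the changes $e(i)$ and $e(j)$. Lemma 4(d) completes the step.

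Thus, at layer $s$, the views along every edge of the cube differ on exactly $A_0$, $\Gamma_\sigma$ or $\Gamma_\rho$, according to the direction of the edge.

**Step 2: The positions that notice $\sigma$ at layer $s+1$ can be listed without knowing $a_{t-1}$.** Define
$$B=\Delta_{s+1}(v,v\sigma),\qquad B^*=\Gamma_\sigma\cup\bigcup_{k=1}^N\Delta_{s+1}(v^k,v^k\sigma).$$
We show that $B\subseteq B^*$ outside a negligible event.

For a slot in layer $s+1$, let $\theta_k$ be its winning score on $v^k$. Call the slot *exceptional* if $0$ is good and $\theta_0<\theta_k$ for every good $k\ge1$. The inputs $v^0,\dots,v^N$ are exchangeable given $\mathcal F$ and $v'$, so a slot is exceptional with probability at most $1/(N+1)$.

Let $E$ contain the positions that have an exceptional slot, together with all $A_k$ for good $k$. Then
$$\mathbb E|E|\le\frac{LW}{N+1}+(N+1)M.$$
Since $\sigma$ is fresh for $(v,E)$, Lemma 5 lets us assume $B\cap E=\emptyset$.

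By Lemma 6 we may also assume that $(v',v^k,v'\sigma,v^k\sigma)$ is split at layer $s$ for every good $k$. For these $k$ we have $\Delta_s(v^k,v^k\sigma)=\Gamma_\sigma$. Moreover, the two views of a position in $\Gamma_\sigma$, before and after $\sigma$, do not depend on $k$.

Take $i\in B\setminus\Gamma_\sigma$. Since $i\notin E$, its layer-$s$ view is the same on $v^k$ and $v^k\sigma$ for all good $k$. For a slot of $i$, let $\theta$ be the highest score it gives to either view of any position $j\le i$ in $\Gamma_\sigma$. This number does not depend on $k$. Scores outside $\Gamma_\sigma$ are unchanged by $\sigma$, so for good $k$,
$$\text{the slot selects a position of }\Gamma_\sigma\text{ on }v^k\text{ or on }v^k\sigma\quad\Longleftrightarrow\quad\theta\ge\theta_k.$$
By Lemma 4(b), some slot of $i$ satisfies this with $k=0$. That slot is not exceptional, so $\theta_k\le\theta_0\le\theta$ for some good $k\ge1$. Lemma 4(b) now gives $i\in\Delta_{s+1}(v^k,v^k\sigma)$. Hence $B\subseteq B^*$.

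**Step 3: These positions do not notice $\rho$.** Let $Q$ contain $B^*$ and, for each layer-$(s+1)$ slot of each $i\in B^*$, the $M+1$ positions that it scores highest on $v'\sigma$ (all positions $j\le i$ if there are fewer). Lemma 5 gives $\mathbb E|Q|=O(SNWM)$.

The sets $B^*$ and $Q$ are functions of the tuple
$$(v',\,v'\sigma,\,v^1,\,v^1\sigma,\,\dots,\,v^N,\,v^N\sigma).$$
Let $Q'$ be defined like $Q$ after applying $\rho$ to every entry. The rewrite $\rho$ is fresh for the tuple, and the tuple is exchangeable with its image. By Lemma 5 and this symmetry, we may assume that both $Q$ and $Q'$ miss $\Delta_s(v'\sigma,v'\sigma\rho)=\Gamma_\rho$.

By Lemmas 5 and 6, we may also assume that $(v^k,v^k\sigma,v^k\rho,v^k\sigma\rho)$ is split at layer $s+1$ for each $k\ge1$. Together with Step 1, this shows that applying $\rho$ to the tuple leaves $B^*$ unchanged.

Now take $i\in B$. Then $i\in B^*$, and $i$ lies in neither $A_0$ nor $\Gamma_\rho$. The layer-$s$ views on $v\sigma$ and $v'\sigma$ differ only on $A_0$, which has at most $M$ elements. Hence on $v\sigma$ each slot of $i$ selects a position in $A_0\cup Q$. Comparing $u$ with $v'\sigma\rho$ in the same way, on $u$ each slot selects a position in $A_0\cup Q'$. None of these positions is in $\Gamma_\rho=\Delta_s(v\sigma,u)$. By Lemma 4(b), position $i$ has the same layer-$(s+1)$ view on $u$ as on $v\sigma$.

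Steps 2 and 3 also apply with $\sigma$ and $\rho$ interchanged. So each position in $\Delta_{s+1}(v,v\rho)$ has the same layer-$(s+1)$ view on $u$ as on $v\rho$.

**Step 4: One more layer.** Every remaining position has the same layer-$(s+1)$ view on $v$, $v\sigma$ and $v\rho$. By Step 1 and Lemma 4(d), it has that view on $u$ as well. Thus every layer-$(s+1)$ view on $u$ occurs on one of $v,v\sigma,v\rho$. A further application of Lemma 4(d) gives
$$\Delta_{s+2}(u,v)\subseteq\Delta_{s+2}(v,v\sigma)\cup\Delta_{s+2}(v,v\rho).$$
By Lemma 5, the right side has expected size at most $4S$ and contains the trigger with probability $O(S/L)$. Markov's inequality finishes the proof. ∎

### A.3 All rounds

**Step 1: Fixing a profile.** Put $\gamma=\varepsilon/(4D)$. The *profile* $(k_1,\dots,k_D)$ of an input is obtained by rounding each $\hat K_s$ up to an integer power of $L^\gamma$. Since $1\le\hat K_s\le WL$, the number of profiles is bounded. Call a profile *rich* if some schedule has $\prod_{s\in I_t}k_s\ge L^{1-\varepsilon/2}$ for all $t$.

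Fix a profile that is not rich. Set $\ell_0=0$. Let $\ell_t=e+1$, where $e\le D$ is least with
$$\prod_{\ell_{t-1}<s\le e}k_s\ge L^{1-\varepsilon/2},$$
and let $\ell_t=\infty$ if there is no such $e$. If $\ell_T\le D-1$, the intervals $[\ell_{t-1}+1,\ell_t-1]$ would make the profile rich. Hence $\ell_T\ge D$.

Call an input *$(t,s)$-light* if $\hat K_{s'}\le k_{s'}+(T-t)W\lambda$ for all $s'\le s$.

**Step 2: Light inputs keep their rounds hidden.** We claim that for $t\in[T]$ and $s\le\min(\ell_t,D)$,
$$\mathbb P\big(u^t\text{ is }(t,s)\text{-light and round }t\text{ is not hidden at layer }s\big)=o(1).\tag{1}$$
We use induction on $s$, for all $t$ together. For $s\le2$ the claim follows from Theorem 5, because $|\Delta_0(v,v')|\le2$.

Let $s\ge3$, and let $\mathcal B$ be the event that round $t$ is not hidden at layer $s$. Let $\mathcal G$ and $\mathcal G'$ be the events that $v$ and $v'$, respectively, are $(t-1,s-2)$-light. If $u^t$ is $(t,s)$-light and round $t$ is hidden at layer $s-2$, then $\mathcal G$ holds by Lemma 4(c). By (1) for $(t,s-2)$, it therefore suffices to show $\mathbb P(\mathcal G\cap\mathcal B)=o(1)$.

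Given $\mathcal F$, the redraw $v'$ is independent of $(v,u)$ and has the law of $v$. Consequently,
$$\mathbb P(\mathcal G'\cap\mathcal G\cap\mathcal B)=\mathbb E\big[\mathbb P(\mathcal G\mid\mathcal F)\,\mathbb P(\mathcal G\cap\mathcal B\mid\mathcal F)\big]\ge\mathbb P(\mathcal G\cap\mathcal B)^2.\tag{2}$$

Let $s_0=\min(s-2,\ell_{t-1})$. On $\mathcal G\cap\mathcal G'$ we have $|\Delta_{s_0}(v,v')|\le2\lambda$, except with probability $o(1)$. For $t=1$ this is immediate, since $s_0=0$. For $t\ge2$, apply (1) for $(t-1,s_0)$ to both $v$ and $v'$, which are built from the same $u^{t-2}$.

Since $s-2\le\ell_t-2$, we have $\prod_{s_0<s'\le s-2}k_{s'}<L^{1-\varepsilon/2}$. Lemma 4(c) then yields
$$|\Delta_{s-2}(v,v')|\le2\lambda\prod_{s_0<s'\le s-2}(1+2k_{s'}+2TW\lambda)\le L^{1-\varepsilon/2+o(1)}.$$
Theorem 5 with $\varepsilon'=\varepsilon/4$ shows that the left side of (2) is $o(1)$. This proves (1).

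**Step 3: Returning to the true run.** Apply (1) with $(t,s)=(T,D)$ and sum over the profiles that are not rich. The probability that the trigger is in $\Delta_D(u^T,u^{T-1})$ while the profile of $u^T$ is not rich is $o(1)$.

Now let the Gumbel variables be random again. With probability at least $1-2\delta-o(1)$, the true trigger outputs on $u^T$ and $u^{T-1}$ differ by at least $1/3$, and the conclusions of Lemma 3 hold on both inputs. The sampled outputs then differ, and so do the trigger's views. Outside a further event of probability $o(1)$, the profile of $u^T$ is therefore rich.

Lemma 3 gives $k_s\le L^{2\gamma}K_s$ for large $L$. Each interval of the schedule thus satisfies
$$\prod_{s\in I_t}K_s\ge L^{1-\varepsilon/2-2\gamma D}=L^{1-\varepsilon}.$$

Part 1 follows because every $K_s\ge1$. Any schedule has $\sum_t|I_t|\le D-T-1$. This forces $D\ge2T+1$, with $I_t=\{2t-1\}$ in the case of equality, which is part 2. If $D\le(r+2)T$, it forces $|I_t|\le r$ for some $t$, which is part 3. ∎

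## B Proof of Theorem 2

Assume that only the planted equations hold, which has probability at least $1-1/L$.

**Parameters.** Each position stores its label, a message in $G$, a flag, and bits indicating the fixed sets of positions used below. Initially only $x_0$ is flagged, with message $a_0$. MLPs of constant depth and width $O(\log L)$ prepare the queries and keys, perform bitwise operations, and round numbers within $1/4$ of a bit to that bit. Put $\beta=3\log L$.

Inactive positions use the zero query and discard their output. Together they add at most $1+\log L$ to any load. In layers not mentioned below, all positions are inactive. We maintain the invariant that, when $I_t$ begins, only $x_{t-1}$ is flagged and its message is $a_{t-1}$.

**Announcing.** Let $\bar\kappa_k$ be the sum of $\kappa_s$ over the first $k$ layers of $I_t$. Put $n_0=0$ and $n_k=\min(m,\lceil L^{\bar\kappa_k}\rceil)$. In the $k$-th layer of $I_t$, say layer $s$, the active positions are the unflagged ones among the first $n_k$ positions of $X_t$. They give logit $\beta$ to flagged positions and $0$ to the rest. They then round the message they read and set their flags.

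The $1+n_{k-1}$ flagged positions precede all active ones and share all but $L^{-2}$ of each active position's attention equally. The loads are therefore at most
$$\frac{n_k}{1+n_{k-1}}+O(\log L)=O(L^{\kappa_s}+\log L).$$
At the end of $I_t$, every position of $X_t$ holds $a_{t-1}$.

**Looking up.** In the next layer, each $i\in X_t$ gives $j\in Y_t$ the logit
$$\beta\big(1-2\,\mathrm{dist}(u_j,\ u_i+a_{t-1})\big),$$
where $\mathrm{dist}$ is Hamming distance, and gives all other positions the logit $0$. This is a dot product when bits are encoded as signs. The value is the indicator of $Y_t$, so the rounded output tells whether $i$ has a match. This bit becomes the flag of $i$, its label becomes its message, and all other flags are cleared.

Only a planted $x_t$ has a match, which restores the invariant. The $k$-th position of $X_t$ gives weight at most $1/k$ to any position that is not its match. All loads are thus $O(\log L)$.

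**Verifying the output.** In layer $D$ the trigger alone is active. It gives logit $\beta$ to flagged positions, reads the flag and rounds it. All other positions output $0$. ∎

## C Proof of Theorem 3

Take $\tau$ from Lemma 1. We simulate one head of $f$, with queries $q_i$, keys $k_j$ and values $v_j$, to accuracy $\tau$ in $r$ layers. The construction uses random positional vectors, which we fix at the end. In this section "almost always" means with failure probability $L^{-\omega(1)}$.

**Step 1: Random data.** Put $P=L^{1/r}$, $p_s=P^{s-r}$ and $C=\lceil\log^2L\rceil$. Fix codes $c_j\in\{0,1\}^d$, with $d=\lceil10C^2\log L\rceil$, that have the following property. For every set $\mathcal N$ of at most $C$ positions and every $j\in\mathcal N$, some coordinate *isolates* $j$ in $\mathcal N$: it equals $1$ in $c_j$ and $0$ in the other codes of $\mathcal N$. Independent bits of mean $1/C$ give such codes by a union bound, since each coordinate succeeds with probability at least $1/(eC)$.

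Each position $i$ independently draws a standard Gumbel variable $g_i$, a uniform *mark* $\mu_i\in[d]$, and a *stage*. The stage is $s<r$ with probability $p_s$ and is $r$ otherwise. Position $1$ always has stage $r$. Positions of stage $r$ are called *sources*.

Let $y_{ij}=\langle q_i,k_j\rangle+g_j$. For $i\ge2$, let $y_i^*$ be the maximum of $y_{ij}$ over sources $j<i$, and define
$$\mathcal N_i(w)=\{\text{sources }j<i:\ y_{ij}\ge y_i^*-w\}.$$
Almost always all $|g_j|\le\log^2L$, so all $|y_{ij}|\le B$ for a subpolynomial $B$. By Lemma 2, almost always $|\mathcal N_i(2r)|\le C$ for all $i$.

**Step 2: The layers.** Source $j$ has the *record* $(k_j,g_j,c_j,v_j)$. The *blank* record is $(0,-B-2r,0,0)$. We call these records *atoms*. Put $b_s=2(r-s)$. A position $i$ of stage $s$ evaluates records by the linear function
$$F_i(k,g,c,v)=\langle q_i,k\rangle+g+b_s\,c[\mu_i].$$
Let $B'\ge1$ be a subpolynomial bound on all $\|v_j\|$ and on $|F_i|$ at all atoms. Choose a subpolynomial $\beta\ge2B'\log L$, and put $\beta_s=\beta^{r-s+1}$.

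In layer $s$, every position displays a record as its key and value. Sources display their own records. Positions of stage $s-1$ display the output they obtained in layer $s-1$. All others display the blank. Positions of stage $s$ attend with logits $\beta_sF_i$, and the rest use the zero query. Preparing these vectors requires only multiplying bounded numbers by positional bits, which a ReLU network does exactly.

The output of a stage-$s$ position $i$ is a convex combination of the blank and the records of sources $j\le i$. A softmax average of at most $L$ logits is within $\log L$ of their maximum. Therefore, for every $\gamma>0$,
$$\text{atoms at least }\gamma\text{ below the best under }F_i\text{ have total weight at most }\frac{\log L}{\beta_s\gamma}.\tag{3}$$

**Step 3: Copies.** Let $s\ge2$, and let $k$ have stage $s-1$. Moving weight $(\log L)/\beta_{s-1}$ between atoms changes a layer-$s$ logit by at most $1$. Thus (3) with $\gamma=1$ has two consequences for every layer-$s$ query that sees $k$.

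(i) The logit of $k$ exceeds the largest logit in $\mathcal N_k(2r)$ by at most $1$. Indeed, all other atoms have $F_k\le y_k^*-2$.

(ii) Suppose that $j\in\mathcal N_k(b_s+1)$ and that $\mu_k$ isolates $j$ in $\mathcal N_k(2r)$. Then the logits of $k$ and $j$ differ by at most $1$. Indeed, the record of $j$ has $F_k\ge y_k^*+1$, and every other atom has $F_k\le y_k^*$. We call such a $k$ a *copy* of $j$.

Fix $j$, and let $J=\{i:j\in\mathcal N_i(b_s+1)\}$. Condition on the Gumbel variables and reveal stages and marks from left to right. The sets $\mathcal N_i(\cdot)$ are known before the stage and mark of $i$ are revealed. For each $i\in J$ we can therefore designate an isolating mark in advance, choosing arbitrarily if none exists. The position has stage $s$ with probability at most $p_s$. It has stage $s-1$ and the designated mark with probability $p_{s-1}/d$.

By Chernoff bounds, the following holds almost always for all $j$, $s$ and $\ell\le|J|$. The first $\ell$ members of $J$ include at most $2p_s\ell+C$ positions of stage $s$, and at least $p_{s-1}\ell/(2d)-C$ copies of $j$. Hence the $n$-th member of stage $s$ is preceded by at least $(n-C)/(4Pd)-C$ copies. Writing $N_j(i)$ for the number of copies of $j$ before $i$, we obtain
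$$\sum_{i\in J\text{ of stage }s}\frac1{1+N_j(i)}=O(PdC).\tag{4}$$

**Step 4: Loads.** Zero queries and attention from a position to itself contribute $O(\log L)$ to any load. In layer $1$ there are almost always at most $2P+C$ other queries.

Let $s\ge2$, and consider the attention from a stage-$s$ position $i$ to a position $k<i$. Some source has logit at least $\beta_sy_i^*$. So if $k$ displays the blank, its weight is at most $1/L$.

Otherwise, let $\mathcal C_k=\{k\}$ if $k$ is a source, and $\mathcal C_k=\mathcal N_k(2r)$ if it is not. Let $j\in\mathcal C_k$ have the largest logit for $i$. If $j\notin\mathcal N_i(b_s+1)$, then by (i) the weight of $k$ is at most $e^{1-\beta}\le1/L$. If $j\in\mathcal N_i(b_s+1)$, then by (i) and (ii) it is at most $e^2/(1+N_j(i))$. Summing (4) over $j\in\mathcal C_k$ bounds the load of $k$ by $O(PdC^2)$.

**Step 5: Accuracy.** Each source takes the value part of its final output as its *sample*. Other positions take the sample $0$.

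By Lemma 2, $\pi(i)=\arg\max_{j\le i}y_{ij}$ has law $\alpha_{i,\cdot}$, and it wins by a margin of at least $\gamma$ with probability at least $1-\gamma$. Both $i$ and $\pi(i)$ are sources with probability $1-O(1/P)$. When these events and the bounds of Step 1 hold, (3) puts the sample within $2B'(\log L)/(\beta\gamma)$ of $v_{\pi(i)}$. Taking $\gamma=\beta^{-1/2}$, the bias of the sample is
$$O\big(B'(P^{-1}+\beta^{-1/2}\log L)\big).$$
This is at most $\tau/2$ for a suitable subpolynomial $\beta$ and large $L$.

For each head of $f$, run $\lceil(B'\log L/\tau)^2\rceil$ independent versions in parallel heads and average their samples. By Hoeffding's inequality, the average is almost always within $\tau$ of the desired head output. The last MLP of the block then applies the output projection and MLP of $f$.

Use independent random data for each layer of $f$. Lemma 1 shows that, on each input, the final error is almost always at most $\eta$. The loads, summed over all heads, are at most $L^{1/r+o(1)}$. Averaging over the input distribution gives one choice of the random data, with all $|g_j|\le\log^2L$, that fails with probability at most $1/L$. ∎

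## D Proof of Theorem 4

**Parameters.** Consider a head with logits $s_{ij}$ and values $v_j$, bounded by a subpolynomial $B\ge1$. By causality, the key and value of BOS are constants. Hence
$$\lambda_i=\log(1+e^{s_{i1}-s_{ii}})\in[0,2B+1]$$
is a function of $z_i$ alone. Let $\gamma>0$ be small, with $1/\gamma$ subpolynomial. Random signs provide codes $c_j\in\{\pm1\}^d$, with $d=O(\gamma^{-2}\log L)$, such that $|\langle c_i,c_j\rangle|\le\gamma d$ for $i\ne j$. Add these codes to the positional vectors.

**Computing the attention weights.** For $i\ge2$, give BOS the logit $-B-2\log L$, and give $j\ge2$ the logit $s_{ij}+\lambda_i\langle c_i,c_j\rangle/d$. Then $\alpha'_{i,1}\le L^{-2}$, and
$$\alpha'_{i,i}=(\alpha_{i,i}+\alpha_{i,1})(1+O(B\gamma)),\qquad\alpha'_{i,j}=\alpha_{i,j}(1+O(B\gamma))\quad(1<j<i).$$

**Verifying the output.** Append $c_j$ to the value of $j$, and let $\bar c_i$ be the corresponding part of the output. Then $\langle c_i,\bar c_i\rangle/d$ is within $\gamma$ of $\alpha'_{i,i}$. Since $\alpha_{i,1}=(\alpha_{i,i}+\alpha_{i,1})(1-e^{-\lambda_i})$, adding
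$$\frac{\langle c_i,\bar c_i\rangle}{d}\,(1-e^{-\lambda_i})\,(v_1-v_i)$$
restores the original head output within $O(B^2\gamma)$. The states at position $1$ are hard-wired.

The added operations are a bounded number of compositions of sums, products and univariate Lipschitz functions on subpolynomial ranges. Products reduce to squares. Piecewise linear interpolation therefore implements them to accuracy $\gamma$ with constant-depth ReLU networks of subpolynomial size. Make this replacement in every head, with $B^2\gamma$ a small multiple of the $\tau$ of Lemma 1. That lemma gives the stated bounds on the output and the weights. ∎

## E Lemmas

**Lemma 1 (Stability).** *Consider a tame Transformer, and let $\eta\le1$ have subpolynomial inverse. There is $\tau>0$ with subpolynomial inverse such that perturbing every head output by at most $\tau$ changes all states by at most $\eta$, and all attention weights by a factor of at most $3/2$.*

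*Proof.* Suppose the states entering a layer have error $\xi\le1/(10\Lambda)$. Logits move by at most $\Lambda\xi$, so weights change by a factor of at most $e^{2\Lambda\xi}\le3/2$. Head outputs move by $O(\Lambda^2\xi)+\tau$, and the new states by $O(\Lambda^3\xi+\Lambda\tau)$. Take $\tau=\eta/(c\Lambda)^{3D+1}$ for a large constant $c$. All arguments then stay within distance $1$ of the true ones. ∎

**Lemma 2 (Gumbel maxima).** *Let $y_j=s_j+g_j$ for finitely many independent standard Gumbel variables $g_j$. The maximizing index has law $\mathrm{softmax}(s)$. The probability that more than $C$ of the $y_j$ lie within $w$ of the maximum is at most $(1-e^{-w})^C$.*

*Proof.* The variables $e^{-y_j}$ are independent exponentials with rates $e^{s_j}$, which gives the first claim. Let $Z$ be the total rate. By memorylessness, the $k$-th smallest is at least $(E_1+\dots+E_k)/Z$, with equality for $k=1$, where the $E_i$ are independent unit exponentials. The event in question forces $E_1/(E_1+\dots+E_{C+1})\ge e^{-w}$. This ratio has law $\mathrm{Beta}(1,C)$. ∎

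**Lemma 3 (Sampling).** *There is a subpolynomial $R$ such that, for each input, with probability $1-o(1)$ uniformly in the input, the sampled outputs are within $1/10$ of the true outputs and $\hat K_s\le3RK_s+\log^2L$ for all $s$.*

*Proof.* Take $\tau$ from Lemma 1 with $\eta=1/10$, and set $R=\lceil(\Lambda\log L/\tau)^2\rceil$. Given the earlier layers, the selections are independent samples from the current attention rows, by Lemma 2. Hoeffding's inequality and a union bound show, layer by layer, that all head outputs are perturbed by at most $\tau$. Lemma 1 then bounds the output error. It also shows that the number of slots selecting a given $j\ge2$ has conditional mean at most $\frac32RK_s$. A Chernoff bound gives the second claim. ∎

**Lemma 4 (Views).** *Write $\Delta_s=\Delta_s(w,w')$.*

*(a) $\Delta_s\subseteq\Delta_{s+1}$, and $\Delta_s(w,w'')\subseteq\Delta_s(w,w')\cup\Delta_s(w',w'')$.*

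*(b) A position $i\notin\Delta_s$ lies in $\Delta_{s+1}$ if and only if one of its layer-$(s+1)$ slots selects a position of $\Delta_s$ on $w$ or on $w'$.*

*(c) $|\Delta_{s+1}|\le|\Delta_s|\big(1+\hat K_{s+1}(w)+\hat K_{s+1}(w')\big)$, and $\hat K_s(w')\le\hat K_s(w)+W|\Delta_s|$.*

*(d) Suppose that each position's layer-$s$ view on $w$ equals its layer-$s$ view on at least one of $w_1,\dots,w_k$. If $i$ has the same layer-$(s+1)$ view on all of $w_1,\dots,w_k$, then it has that view on $w$.*

*Proof.* Part (a) follows from the definitions.

For (b), selecting a position of $\Delta_s$ produces a different view on the two inputs, whether or not the same position is selected on both. If both winners of a slot lie outside $\Delta_s$, each is the best of the same candidates with the same scores. They therefore coincide and have the same view.

The first inequality in (c) follows from (b), since BOS is never in $\Delta_s$. The second holds because positions outside $\Delta_s$ make identical selections in layer $s$.

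For (d), the layer-$s$ views of $i$ and of the positions it selects are common to $w_1,\dots,w_k$, so they also occur on $w$. The view of any competitor on $w$ occurs on some $w_l$, where it loses to the same winner. ∎

**Lemma 5 (Fresh rewrites are rarely noticed).** *There is a subpolynomial $S\ge1$, independent of the Gumbel variables, with the following property. Let $w$ have one of the laws $\mathcal D_t$, let $Q$ be a random set of positions, and let $\sigma$ be fresh for $(w,Q)$. Then*
$$\mathbb P\big(Q\cap\Delta_D(w,w\sigma)\neq\emptyset\big)\le\frac{S\,\mathbb E|Q|}{L}+L^{-2}.$$
*In particular, $\mathbb E|\Delta_D(w,w\sigma)|\le2S$.*

*Proof.* We use the following consequence of the switching lemma (Håstad, 1986; Linial et al., 1993; see O'Donnell, 2014, Chapter 4).

> For each depth $d$ there is a constant $c$ such that the following holds. Let a Boolean function have an unbounded fan-in AND/OR/NOT circuit of depth $d$ and size $Z\ge2$, and let $k\ge c\log Z$. Leave each variable free independently with probability $p=(ck)^{-c}$, and fix the others uniformly at random. Then the restricted function has a decision tree of depth less than $k$, except with probability at most $2^{-k/2}$.

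If a point has at least $2k/p$ sensitive coordinates, then with probability at least $1/2$ at least $k$ of them are free. The restriction through that point then needs depth at least $k$. Hence at most a $2^{1-k/2}$ fraction of points have $2k/p$ or more sensitive coordinates.

Fix two inputs $w,w'$, and let a Boolean vector $\zeta$ choose each label from one of them. A view contains at most $(W+1)^D$ indexed tokens, so there are at most $\exp(L^{o(1)})$ possible views. The event that a position has a given layer-$(s+1)$ view is a conjunction of layer-$s$ events and their negations: the listed views occur, and no view of another position that would outscore a listed winner occurs. Each such event therefore has a circuit in $\zeta$ of depth $O(D)$ and size $\exp(L^{o(1)})$.

Choose a sufficiently large subpolynomial $k$ and take a union bound over the views. For all but an $L^{-3}|G|^{-T}$ fraction of $\zeta$, the final view of every position is changed by at most $2k/p$ single-bit flips.

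Now let $w,w'$ be independent and uniform. The labels chosen by $\zeta$ and those not chosen again form two independent uniform inputs. So, except with probability $L^{-3}|G|^{-T}$, every final view on $w$ is changed by at most $2k/p$ of the rewrites $(j,w'_j)$.

By Markov's inequality, for all but an $L^{-2}|G|^{-T}$ fraction of inputs $w$, a fresh rewrite changes any given final view with probability at most $2k/(pm)+1/L$. This is at most $S/L$ for a subpolynomial $S$. The excluded inputs have probability at most $L^{-2}$ under $\mathcal D_t$. A union bound over $Q$ proves the first claim, and summing it over single positions proves the second. ∎

We say that a square $(w,w',w\sigma,w'\sigma)$ is *split at layer $s$* if each position's layer-$s$ view depends on at most one of the two choices that define its corners.

**Lemma 6 (Independent changes rarely interact).** *Let each of $w,w'$ have one of the laws $\mathcal D_t$. Suppose they agree on a block whose labels are independent, uniform, and independent of all their other labels. Let $\sigma$ be a rewrite in that block that is fresh for $(w,w')$. Then, for $M\ge1$,*
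$$\mathbb P\big(|\Delta_s(w,w')|\le M\text{ and }(w,w',w\sigma,w'\sigma)\text{ is not split at layer }s\big)=O\Big(\frac{SM}L+\frac SM\Big).$$

*Proof.* Put
$$Q=\Delta_s(w,w'),\qquad Q'=\Delta_s(w\sigma,w'\sigma),\qquad Z=\Delta_s(w,w\sigma)\cup\Delta_s(w',w'\sigma).$$
The square is split exactly when $Z$ misses $Q\cup Q'$. Apply Lemma 5 to $w$ and to $w'$, replacing $Q$ by the empty set when $|Q|>2M$. This gives
$$\mathbb P(|Q|\le2M,\ Q\cap Z\ne\emptyset)=O(SM/L).$$
The pairs $(w,w')$ and $(w\sigma,w'\sigma)$ are exchangeable, so the same bound holds for $Q'$. Finally, $Q'\subseteq Q\cup Z$ and $\mathbb P(|Z|>M)\le4S/M$. ∎

## F Related Work

**Theory of attention sinks.** The question of functional necessity, and the trigger-conditional format, come from Ran-Milo (2026). Súkeník et al. (2026) prove, under geometric assumptions, that a head with an exact off state must use a sink. They also study diagonal attention as a substitute and compare the costs of the two. Theorem 4 develops that substitution into a transformation of arbitrary standard Transformers. It is consistent with both papers' necessity results, which do not allow an MLP to correct the head. Barbero et al. (2025) relate attention weights to the spread of perturbations. Fesser et al. (2026) identify broadcast as a function of sinks and study a task whose target is itself a broadcast.

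**Lower bounds for Transformers.** Sanford et al. (2023) introduced Match3 and used a restricted variant to separate one layer from two. Chen et al. (2024) prove multi-layer lower bounds for sequential composition in decoder-only models. These results bound model size and do not constrain attention patterns. Random restrictions were applied to hard attention by Hahn (2020). Our views and their translation into circuits follow Hao et al. (2022), and the sampling step uses the classical Gumbel-max identity. The main new ingredient in Theorem 1 is the delay theorem, which allows the cost of each round to be charged separately.

**Contention in parallel computation.** Load is analogous to read contention in shared-memory machines (Gibbons et al., 1998). The growth bound in Lemma 4(c) adapts a standard argument for such machines (Cook et al., 1986; Beame et al., 1994), and Theorem 2 uses the usual broadcast tree. In Theorem 3, the random stages are modeled on skip lists (Pugh, 1990), and the isolating codes are superimposed codes (Kautz and Singleton, 1964).
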